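# The Sample Complexity of Minimizing the Logistic Bellman Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many on-policy samples are needed for one policy evaluation step of Q-REPS (Bas-Serrano et al., 2021). With equal regularization parameters $\alpha=\eta\le 1$, the zero Q-function has excess logistic Bellman error at most $\eta/8$. We show that reducing this to a small constant times $\eta$ takes $\exp(\Theta(1/\sqrt{1-\gamma}))$ samples, even at the most favorable $\eta$. The lower bound holds for every estimator, in small tabular MDPs with two actions. We also settle the conjecture that logistic Q-functions are bounded independently of $\eta$. Concentrability does not imply such a bound, but a lower bound on all state occupancies does. A single ratio of the parameters governs all of these results.

## 1 INTRODUCTION

Relative Entropy Policy Search (REPS; Peters et al., 2010) penalizes the divergence between successive occupancy measures, in order to keep each update close to the available data. Its successor Q-REPS (Bas-Serrano et al., 2021) computes such an update by minimizing a convex loss, the *logistic Bellman error* (LBE). The analysis of Q-REPS measures each evaluation step by its excess LBE. It bounds the estimation error from $N$ samples by $\widetilde O(\eta B^2+\sqrt{m/N})$, where $m$ is the number of features and $B$ bounds the Q-functions. The authors ask for tighter guarantees, and conjecture from experiments that $B$ can be chosen independently of $\eta$.

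This paper shows how far those guarantees can be tightened. The answer depends on
$$\kappa=\frac{\gamma}{1-\gamma}\cdot\frac{\alpha}{\alpha+\eta},$$
which is about half the horizon under the usual choice $\alpha=\eta$. For large $\kappa$ and $\eta\le N^{-1/2}$, the best possible excess LBE decays as $\eta N^{-\Theta(1/\sqrt\kappa)}$. At $\eta=\alpha=N^{-1/2}$, where the two terms of the known bound balance, the exponent $1/2$ can therefore be improved by $\Theta(\sqrt{1-\gamma})$ and no more. Larger steps do not restore polynomial sample complexity: every $\eta\le1$ requires $e^{\Omega(\sqrt\kappa)}$ samples for constant relative accuracy.

The difficulty is separate from the bias of the empirical LBE, since we reveal the exact transition probabilities at every visited state. It comes from the penalty on state occupancies, which makes the update at common states depend on the dynamics at exponentially rare ones.

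**Related Work.** Pacchiano et al. (2021, Lemma 5) bound the dual variables of REPS by $(1+\Lambda/\eta)/(1-\gamma)$, where $\Lambda$ is logarithmic in the size of the MDP and the inverse minimum occupancies. Viano et al. (2022) analyze a Q-REPS-type method under a feature excitation condition. Both works rely on lower bounds on coverage. Our estimator needs none, and our bound on Q-functions stays finite as $\eta\to0$. For a penalty on policies alone, Liu (2026) proves lower bounds for learning from reference-policy data. There the loss of coverage is governed by the ratio of horizon to regularization weight, whereas our obstruction survives arbitrarily strong regularization. We know of no earlier sample complexity lower bound for minimizing the LBE.

We borrow several tools. The lower bound uses Le Cam's two-point method and a combination lock (see Kakade, 2003). Differentiating along the regularization path follows Alvarez et al. (2004) and Müller et al. (2024). The upper bounds are higher-integrability estimates in the spirit of Meyers (1963). They combine the inequality of Burkholder (1984) with Chebyshev approximation of an inverse, as in Demko et al. (1984).

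**Notation.** We write $d(x)=\sum_a d(x,a)$ and $\mathrm{sp}(Q)=\max Q-\min Q$. For a policy $\pi$, we set $(\Pi Q)(x)=\sum_a\pi(a|x)Q(x,a)$. The relative entropy is $D$, and $H(d\|d')=\sum_{x,a}d(x,a)\log\frac{\pi_d(a|x)}{\pi_{d'}(a|x)}$ is its conditional version. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 BACKGROUND

Fix a finite MDP with states $\mathcal X$, actions $\mathcal A$, transition function $P$, rewards $r\in[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\nu_0$. The normalized occupancy measure $d=d^\pi$ of any policy satisfies
$$d(x)=\gamma(P^{\mathsf T}d)(x)+(1-\gamma)\nu_0(x).\tag{1}$$
Let $\pi_0$ be the current policy, with full support, and let $d_0=d^{\pi_0}$. We discard unreachable states. We use indicator features, so the linear MDP assumption of Bas-Serrano et al. always holds.

**The logistic Bellman error.** Given $\eta,\alpha>0$, define
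$$V_Q(x)=\frac1\alpha\log\sum_a\pi_0(a|x)e^{\alpha Q(x,a)},\qquad \Delta_Q=r+\gamma PV_Q-Q,$$
together with $\pi_Q=\pi_0e^{\alpha(Q-V_Q)}$ and $\mu_Q\propto d_0e^{\eta\Delta_Q}$. The LBE and its primal objective are
$$\mathcal G(Q)=\frac1\eta\log\langle d_0,e^{\eta\Delta_Q}\rangle+(1-\gamma)\langle\nu_0,V_Q\rangle,\qquad
\mathcal F(d)=\langle d,r\rangle-\frac{D(d\|d_0)}\eta-\frac{H(d\|d_0)}\alpha .$$
The *excess LBE* is $\varepsilon(Q)=\mathcal G(Q)-\min\mathcal G$. The duality and the first inequality below are due to Bas-Serrano et al. We include a proof in Appendix A.1.

**Proposition 1.** *The LBE has a minimizer $Q^*$, unique up to an additive constant. The measure $d^*=\mu_{Q^*}=d^{\pi_{Q^*}}$ is the unique occupancy measure maximizing $\mathcal F$. Moreover,*
$$\varepsilon(Q)\ge D(d^*\|\mu_Q)/\eta,\qquad \varepsilon(0)\le\eta/8,\qquad \|d^*-d_0\|_1\le\eta .$$

We normalize $Q^*$ so that $d^*=d_0e^{\eta\Delta_{Q^*}}$. The choice $Q=0$ uses no data and leaves the policy unchanged. A bound on $\varepsilon$ is therefore informative only when it is small compared with $\eta$.

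**Sampling models.** Our upper bound uses $N$ independent transitions $(x,a,x')$ with $(x,a)\sim d_0$. Our lower bound grants more. The estimator knows $\nu_0$, $r$ and $d_0$, and observes $N$ independent infinite trajectories of $\pi_0$. It is also told $P(\cdot|x,a)$ for every visited state $x$ and every action $a$. We call these trajectories *episodes*. Stopping each at a geometric time recovers the first model.

## 3 AN AMPLIFYING CHAIN

This section constructs two MDPs, $M^{\rm off}$ and $M^{\rm on}$, that differ at one rare state but have very different updates.

Assume $\kappa\ge49$, and fix integers $J\ge1$ and $0\le\ell\le\sqrt\kappa$. For $0\le j<J$, put
$$\tau=\frac3{\sqrt\kappa},\qquad \rho=1+\tau+\tau^2,\qquad \tau_j=\tau+\frac16\Big(\frac56\Big)^{J-1-j},\qquad w_j=4^{-j-1}\tau_j,$$
and let $w_J=w_{J-1}/3$. Note that $\rho\le\min\{5/3,\,e^{6/\sqrt\kappa}\}$.

The actions are $a=\pm1$, and $\pi_0$ is uniform. Let $\tilde a$ equal $a$ with probability $7/8$ and $-a$ otherwise. There are three kinds of states.

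- **Absorbing pairs** $y_j^\pm$, for $0\le j\le J$.
- **Switches** $s_j$, for $0\le j<J$. From $s_j$ the process moves to $y_j^{\tilde a}$ with probability $2/3$ and to $y_{j+1}^{-\tilde a}$ with probability $1/3$.
- **A lock** with states $c_0,\dots,c_\ell$ and $c'_1,\dots,c'_\ell$. For $i<\ell$, action $+1$ leads from $c_i$ to $c_{i+1}$, and action $-1$ leads to $c'_{i+1}$. From $c'_i$ the process moves to $c'_{i+1}$, and from $c'_\ell$ to $y_J^\pm$ with a fair sign.

The two MDPs differ only at $c_\ell$. In $M^{\rm off}$ this state leads to $y_J^\pm$ with a fair sign, and in $M^{\rm on}$ it leads to $y_J^{\tilde a}$.

The initial distribution gives weight $\gamma/2$ to each of $y_0^\pm$, weight $w_j$ to $s_j$, and weight $\gamma^{-\ell}w_J$ to $c_0$. These weights are divided by their sum $Z$. All rewards equal $1/2$, except that $r(y_0^\pm)=1/2\pm b/\eta$ for a parameter $b$. Define the *imbalance* of pair $j$ under the exact update as
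$$v_j=\frac{d^*(y_j^+)-d^*(y_j^-)}{d^*(y_j^+)+d^*(y_j^-)}.$$

**Proposition 2.** *Let $\delta=\frac1{200}\min\{1,\eta(2/\rho)^J\}$. There is a value $b\in(0,\eta/8]$ for which:*

*(a) in $M^{\rm off}$, we have $v_J=-\tanh\delta$;*

*(b) in $M^{\rm on}$, we have $v_J\ge-\delta/2$, provided that either $\ell=0$, or $\delta=1/200$ and $\ell+1\le\sqrt\kappa/600$.*

The proof is in Appendix A.2. Informally, the update tilts $s_0$ to collect reward, and this unbalances pair 1. An imbalance is penalized over the whole horizon, while a tilt is penalized only once. So it pays to cancel the imbalance by tilting $s_1$, which unbalances pair 2, and so on.

Each switch is about four times rarer than its predecessor and must tilt about twice as hard. Successive levels thus carry similar shares of the relative entropy, and these shares decay only over about $\sqrt\kappa$ levels. The state $c_\ell$ decides whether the last imbalance can be cancelled.

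## 4 ANALYSIS

Some of our statements refer to the following two conditions.

**Assumption 1 (Concentrability).** $d^\pi(x)\le C_\gamma d^{\pi'}(x)$ for all $\pi,\pi'$ and $x$.

**Assumption 2 (Parameter range).** $\gamma\ge1/2$ and $\alpha\le\eta$.

The first is the coverage condition of Bas-Serrano et al. We use the second for our upper bounds.

**A lower bound for all estimators.** Our main result is the following.

**Theorem 1.** *Let $\kappa\ge49$, $\eta\le1$ and $N\ge2$. Suppose that $\eta\le N^{-1/2}$ or $N\le2^{\sqrt\kappa/1200}$. There are two MDPs with two actions, uniform $\pi_0$ and at most $12\log_2N$ states for which the following hold.*

*(a) On one of the two MDPs, any given estimator $\widehat Q$ using $N$ episodes satisfies, with probability at least $1/4$,*
$$\varepsilon(\widehat Q)\ge c\,\eta\,N^{-9/\sqrt\kappa}.$$

*(b) For a suitable common rescaling of $r-1/2$, the two exact updates $d^*(y)$ differ by at least $c\eta N^{-9/\sqrt\kappa}$ at a state with $d_0(y)\ge1/4$. The laws of the data remain within total variation distance $1/2$.*

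*If $\eta\le N^{-1/2}$, both MDPs satisfy Assumption 1 with $C_\gamma=7$.*

Appendix A.3 contains the proof. When $N\le2^{\sqrt\kappa/1200}$, the factor $N^{-9/\sqrt\kappa}$ is at least $1/2$. No estimator then improves on the guarantee for $Q=0$ by more than a constant factor. Part (b) shows that the error reaches frequently visited states: the occupancy of $y$ moves by at most $\eta/2$, and the data leave it uncertain by $c\eta$.

**A matching upper bound.** For a policy $\pi$, with norms taken in $L^p(d^\pi)$, define
$$L_\pi(Q)=\frac12\|r+\gamma P\Pi Q-Q\|_2^2+\frac\alpha{2\eta}\|Q-\Pi Q\|_2^2 .\tag{2}$$
Let $\widehat L$ be $L_{\pi_0}$ with $d_0$ and $P$ replaced by their empirical estimates. Our estimator $\widehat Q$ minimizes this convex quadratic over $\|Q\|_\infty\le B$.

**Theorem 2.** *Suppose that Assumption 2 holds. Let $\epsilon\in(0,1/2]$ and $B=(1-\gamma)^{-2}\epsilon^{-C_0\sqrt{1+\kappa}}$, where $C_0$ is a large enough absolute constant. If $\eta\le B^{-4}$ and $N\ge B^6|\mathcal X|^2|\mathcal A|$, then $\mathbb E\,\varepsilon(\widehat Q)\le\epsilon\eta$.*

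The proof is in Appendix A.4. Now take $\eta\le N^{-1/2}$, with $N$ at least a fixed polynomial in $|\mathcal X|$, $|\mathcal A|$ and the horizon. Solving $B^8|\mathcal X|^2|\mathcal A|=N$ for $\epsilon$, and returning $Q=0$ if $\epsilon>1/2$, gives excess LBE at most $\eta N^{-c/\sqrt{1+\kappa}}$. The exponent in Theorem 1 is thus tight up to a constant factor.

**The size of logistic Q-functions.** The next result answers the boundedness conjecture.

**Theorem 3.** *For every $J\ge1$, there are MDPs with two actions and uniform $\pi_0$ as follows.*

*(a) For any $\gamma,\eta,\alpha$, there is one with $2J+2$ states, $\min_xd_0(x)\ge\frac14(1-\gamma)(\gamma/4)^J$, and*
$$(1-\gamma)\,\mathrm{sp}(Q^*)\ge\tfrac13\exp\Big(\frac{\kappa J}{4+4\kappa}\Big).$$

*(b) For $\kappa\ge49$, there is one with $3J+3$ states, $C_\gamma=7$, $\min_xd_0(x)\ge(1-\gamma)4^{-J}/36$, and*
$$(1-\gamma)\,\mathrm{sp}(Q^*)\ge\tfrac1{100}\min\big\{1/\eta,\ 2^Je^{-6J/\sqrt\kappa}\big\}.$$

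*(c) Conversely, let Assumption 2 hold. Consider any MDP in which either $d^\pi(x)\ge\sigma$ for all $\pi,x$, or $d_0(x)\ge\sigma\ge\eta$ for all $x$. Then*
$$(1-\gamma)\,\mathrm{sp}(Q^*)\le62\,\sigma^{-\chi},\qquad \chi=\min\Big\{4\kappa,\ \frac12-\frac1{16\sqrt{1+\kappa}}\Big\}.$$

We prove this in Appendix A.5. Part (b) rules out any bound depending only on $\gamma$ and $C_\gamma$, already for $\gamma=0.99$ and $\alpha=\eta$. Part (c) confirms the conjecture, under Assumption 2, for each fixed MDP whose initial distribution has full support.

The three parts also locate the worst-case growth exponent in $1/\sigma$. Fix $\gamma$ and $\alpha/\eta$ as in Assumption 2, and let $\sigma\to0$ with $\eta\le\sigma$. The exponent lies between $\max\{\frac{\kappa}{9+9\kappa},\frac12-\frac5{\sqrt\kappa}\}$ and $\chi$. It is $\Theta(\kappa)$ for small $\kappa$ and $\frac12-\Theta(\kappa^{-1/2})$ for large $\kappa$.

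**The cost of one evaluation step.** Fix $\gamma$ and $\alpha/\eta$, and let $\epsilon_0$ be a small enough absolute constant. Consider all two-action MDPs with at most $1/(1-\gamma)$ states. Let $N^\star$ be the least $N\ge1$ for which some $\eta\le1$ and some estimator guarantee $\mathbb E\,\varepsilon(\widehat Q)\le\epsilon_0\eta$ on all of them. Theorems 1 and 2 give the following.

**Corollary 1.** *Under Assumption 2,*
$$\tfrac12\,2^{\sqrt\kappa/1200}\le N^\star\le(1-\gamma)^{-14}e^{C\sqrt{1+\kappa}} .$$
*For $\alpha=\eta$, this gives $N^\star=\exp(\Theta(1/\sqrt{1-\gamma}))$ as $\gamma\to1$. In general, $N^\star$ is polynomial in the horizon if and only if $\alpha/\eta=O\big((1-\gamma)\log^2\frac1{1-\gamma}\big)$.*

## 5 CONCLUSION

A relative-entropy penalty on occupancy measures does not ensure that the update can be estimated from the current policy's data, however strong the penalty is.

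**The role of the second regularizer.** The conditional entropy term gives Q-REPS its explicit softmax policy. Corollary 1 gives it a statistical role as well. For evaluation with polynomially many samples, its weight $1/\alpha$ must exceed $1/\eta$ by nearly a factor of the horizon.

**Limitations of our results.** The lower bounds concern the evaluation step and the update it defines. They do not say that finding a good policy in these MDPs is hard. For $\eta>N^{-1/2}$, our instances need not have bounded concentrability. The upper bounds are tabular, and Theorem 2 requires small $\eta$. The exponents match only up to constant factors, which we have not optimized.

## References

- Alvarez, F., Bolte, J., and Brahic, O. (2004). Hessian Riemannian gradient flows in convex programming. *SIAM J. Control Optim.* 43.
- Bas-Serrano, J., Curi, S., Krause, A., and Neu, G. (2021). Logistic Q-learning. *AISTATS*. arXiv:2010.11151.
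- Burkholder, D. L. (1984). Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.* 12.
- Demko, S., Moss, W. F., and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43.
- Kakade, S. (2003). *On the Sample Complexity of Reinforcement Learning*. PhD thesis, University College London.
- Liu, A. (2026). Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603.
- Meyers, N. G. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* 17.
- Müller, J., Çaycı, S., and Montúfar, G. (2024). Fisher-Rao gradient flows of linear programs and state-action natural policy gradients. arXiv:2403.19448.
- Pacchiano, A., Lee, J., Bartlett, P., and Nachum, O. (2021). Near optimal policy optimization via REPS. arXiv:2103.09756.
- Peters, J., Mülling, K., and Altün, Y. (2010). Relative entropy policy search. *AAAI*.
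- Viano, L., Kamoutsi, A., Neu, G., Krawczuk, I., and Cevher, V. (2022). Proximal point imitation learning. *NeurIPS*. arXiv:2209.10968.

## A Omitted proofs

### A.1 The proof of Proposition 1

For any occupancy measure $d$, equation (1) gives $\langle d,\Delta_Q+Q-V_Q\rangle=\langle d,r\rangle-(1-\gamma)\langle\nu_0,V_Q\rangle$. Expanding the divergences then yields
$$\mathcal G(Q)-\mathcal F(d)=\frac{D(d\|\mu_Q)}\eta+\frac{H(d\|d^{\pi_Q})}\alpha .\tag{3}$$
Taking $d=d_0$ shows that $\log\mu_Q$ and $\log\pi_Q$ are bounded on sublevel sets of $\mathcal G$. These determine $Q-V_Q$, and they determine $\Delta_Q$ up to a constant. With $\Pi_0$ the operator of $\pi_0$, we also have
$$(I-\gamma P\Pi_0)Q=r-\Delta_Q+\gamma P\Pi_0(V_Q-Q).$$
So $\mu_Q$ and $\pi_Q$ determine $Q$ up to a constant, and sublevel sets are bounded modulo constants. Since $\mathcal G$ is invariant under adding constants, a minimizer exists.

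The condition $\nabla\mathcal G(Q)=0$ reads $\mu_Q(x,a)=\pi_Q(a|x)(\gamma P^{\mathsf T}\mu_Q+(1-\gamma)\nu_0)(x)$, which means $\mu_Q=d^{\pi_Q}$. Identity (3) now gives $\min\mathcal G=\mathcal F(d^*)$, both uniqueness claims, and the first inequality.

Hoeffding's lemma gives $\mathcal G(0)\le\mathcal F(d_0)+\eta/8$, which proves the second inequality. For the third, $\mathcal F(d^*)\ge\mathcal F(d_0)$ and Pinsker's inequality give
$$\frac{\|d^*-d_0\|_1^2}{2\eta}\le\langle d^*-d_0,r\rangle\le\frac12\|d^*-d_0\|_1 .\qquad∎$$

We record one consequence. Write $V=V_{Q^*}$, $\pi^*=\pi_{Q^*}$ and $u(x)=\frac1\eta\log\frac{d^*(x)}{d_0(x)}$. Then $Q^*=V+\frac1\alpha\log\frac{\pi^*}{\pi_0}$ and $\Delta_{Q^*}=u+\frac1\eta\log\frac{\pi^*}{\pi_0}$. Hence, for all $x,a$,
$$V(x)=r(x,a)-u(x)+\gamma PV(x,a)-\Big(\frac1\eta+\frac1\alpha\Big)\log\frac{\pi^*(a|x)}{\pi_0(a|x)} .\tag{4}$$
At an absorbing state with action-independent reward, this forces $\pi^*=\pi_0$ and $Q^*=V=(r-u)/(1-\gamma)$.

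### A.2 The proof of Proposition 2

We reduce the update to a scalar recursion and solve it backward from the last pair. Since $1/\gamma\le1+1/\kappa$, we have $\gamma\ge0.98$ and $\gamma^{-\ell}\le2$. Also $\tau_j\le3/5$, so $\gamma\le Z\le3/2$ and $\gamma/Z\ge1/2$.

**The reduced problem.** Consider any policy, and let $z_j$ be its mean action at $s_j$. In $M^{\rm off}$, set $\zeta=0$. In $M^{\rm on}$, let $\zeta$ be the probability of reaching $c_\ell$ from $c_0$, multiplied by the mean action at $c_\ell$. There $\zeta$ can take any value in $[-1,1]$.

Define
$$m_0=1+\tfrac23w_0,\qquad m_j=\tfrac23w_j+\tfrac13w_{j-1}\quad(0<j<J),\qquad m_J=2w_J .$$
Since $\mathbb E\tilde a=\frac34a$, we have $d(y_j^\pm)=\frac{\gamma m_j}{2Z}(1\pm v_j)$, where, with $w_{-1}=0$,
$$m_jv_j=\tfrac12w_jz_j-\tfrac14w_{j-1}z_{j-1}\quad(j<J),\qquad v_J=\tfrac38(\zeta-z_{J-1}).$$
In particular $|v_j|\le3/4$. When $\ell=0$, no other state occupancy depends on the policy, so $C_\gamma=7$ is valid.

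Let $h(v)=\frac{1+v}2\log(1+v)+\frac{1-v}2\log(1-v)$, so that $h'=\operatorname{artanh}$ and $h(v)\ge v^2/2$. The optimal policy is uniform at absorbing states. For such policies, the chain rule for $D$ gives
$$\frac{\eta Z}\gamma\Big(\mathcal F-\frac12\Big)=bm_0v_0-\sum_{j=0}^Jm_jh(v_j)-\frac1\kappa\sum_{j=0}^{J-1}w_jh(z_j)-\Xi .\tag{5}$$
Here $\Xi\ge0$ collects the penalties inside the lock. It depends only on the policy there, and vanishes when that policy is uniform.

Layer $i$ of the lock always has occupancy $(1-\gamma)\gamma^{i-\ell}w_J/Z$. Within the layer, the state divergence is at most $i\log2$ and the action divergence is at most $\log2$. Using $(1-\gamma)/\gamma\le1/\kappa$, we obtain
$$\Xi\le2w_J(\ell+1)^2/\kappa\quad\text{for every policy.}\tag{6}$$

Put $\phi_j=b\,\mathbb 1_{\{j=0\}}-h'(v_j)$. The formulas for $v_j$ and the stationarity of (5) in $z$ become
$$\begin{aligned}
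z_{J-1}&=\zeta+\tfrac83\tanh\phi_J,\\
\phi_j&=\tfrac12\phi_{j+1}+\tfrac2\kappa\operatorname{artanh}z_j&&(0\le j<J),\\
w_{j-1}z_{j-1}&=2w_jz_j+4m_j\tanh\phi_j&&(0<j<J),\\
b&=\phi_0+\operatorname{artanh}\frac{w_0z_0}{2m_0}.
\end{aligned}\tag{7}$$
These equations are necessary in both MDPs, because $\pi^*$ has full support. In $M^{\rm off}$ the optimal lock policy is uniform and (5) is strictly concave in $z$. There, any solution with all $|z_j|<1$ is the maximizer.

**Part (a).** Run (7) backward from $\zeta=0$ and $\phi_J=\delta$, and let its last line define $b$. All the $\phi_j$ and $z_j$ are positive. Set
$$g_j=2^{-j}\phi_j,\qquad I_j=2^jw_jz_j,\qquad E_j=\max\{g_{j+1},I_j\}.$$
Since $\tau_{J-1}\le3/4$, we start with $E_{J-1}\le2^{-J}\delta$.

Suppose $z_j\le1/2$, so that $\operatorname{artanh}z_j\le\frac98z_j$. For $0<j<J$ we also have $m_j\le\frac124^{-j}\tau_j$. Then (7) gives
$$g_j\le g_{j+1}+\frac{\tau^2}{\tau_j}I_j\le(1+\tau_j)E_j,\qquad I_{j-1}\le I_j+\tau_jg_j .$$
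Thus $E_{j-1}\le(1+\tau_j+\tau_j^2)E_j\le\rho\,e^{2(\tau_j-\tau)}E_j$. Since $\sum_j(\tau_j-\tau)\le1$, it follows that
$$E_j\le e^2\rho^{J-1-j}2^{-J}\delta\qquad\text{whenever }z_i\le\tfrac12\text{ for all }i>j .$$
Using $\rho\le5/3$ and $\tau_j\ge\frac16(\frac56)^{J-1-j}$, this implies
$$z_j=2^{j+2}I_j/\tau_j\le12e^2\delta<\tfrac12,$$
which closes the induction. Finally,
$$0<b\le g_0+I_0\le3E_0\le23(\rho/2)^J\delta\le\eta/8 .$$
The rewards therefore lie in $[0,1]$, and $v_J=-\tanh\delta$ in $M^{\rm off}$.

**Part (b) for $\ell=0$.** Suppose that $\phi_J>\delta/2$ in $M^{\rm on}$. Here $\Xi=w_Jh(\zeta)/\kappa$, so stationarity in $\zeta$ gives $\operatorname{artanh}\zeta=\frac34\kappa\phi_J$. By (7), we have $z_{J-1}>\zeta$, and so
$$\operatorname{artanh}z_{J-1}>\tfrac38\kappa\delta,\qquad\phi_{J-1}>\delta .$$
In $M^{\rm off}$, the same two quantities are at most $3\delta$ and $\delta/2+6\delta/\kappa$. Both are strictly smaller.

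But the remaining steps of (7) express $b$ as a strictly increasing function of $(\phi_{J-1},z_{J-1})$, and $b$ is the same in both MDPs. This is a contradiction. Hence $v_J=-\tanh\phi_J\ge-\delta/2$.

**Part (b) for $\delta=1/200$.** Starting from the optimum in $M^{\rm on}$, change the lock policy so that $\zeta=z_{J-1}$. This makes $v_J=0$ and changes no other term of (5) except $\Xi$. Optimality and (6) give $m_Jh(v_J)\le2w_J(\ell+1)^2/\kappa$ at the optimum. Therefore $|v_J|\le\sqrt2/600<\delta/2$. ∎

### A.3 The proof of Theorem 1

**Parameters.** Let $J_N=\lceil\log_4N\rceil$, and let $J_\eta$ be the least $J\ge1$ with $\eta(2/\rho)^J\ge1$. Take $J=\min\{J_N,J_\eta\}$.

- If $J=J_N$, take $\ell=0$. This case covers $\eta\le N^{-1/2}$, because then $2^{J_\eta}\ge1/\eta\ge\sqrt N$.
- Otherwise, $N>4$ and $\delta=1/200$. Take $\ell=\lceil\log_2N\rceil$, so that $\ell+1\le2\log_2N\le\sqrt\kappa/600$.

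In both cases Proposition 2 applies and $2^\ell4^J\ge N$. The number of states is $3J+2\ell+3\le12\log_2N$.

Since $J\le J_\eta$ and $\eta\le1$, we have $\eta(2/\rho)^J\le2$, and so $\delta\ge\eta(2/\rho)^J/400$. Together with $m_J\ge4^{-J}/9$ and $J\le1+\log_4N$, this gives
$$\frac{m_J\delta^2}\eta\ge c\eta\rho^{-2J}\ge c\eta N^{-9/\sqrt\kappa}.\tag{8}$$

**Indistinguishability.** The two MDPs share $\nu_0$, $r$ and $d_0$. An episode visits $c_\ell$ with probability $2^{-\ell}\gamma^{-\ell}w_J/Z\le\frac122^{-\ell}4^{-J}$. The two data sets can therefore be coupled to coincide with probability at least $1/2$.

**Part (a).** Fix any $Q$, and let $\tilde v$ be the imbalance of pair $J$ under $\mu_Q$. It is the same in both MDPs, since $d_0$ and $\Delta_Q$ agree on that pair. Proposition 1, the chain rule and Pinsker's inequality give, in each MDP,
$$\varepsilon(Q)\ge\frac1\eta\cdot\frac{\gamma m_J}Z\cdot\frac{(v_J-\tilde v)^2}2 .$$
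By Proposition 2, the two values of $v_J$ differ by at least $\tanh\delta-\delta/2\ge\delta/3$. Hence
$$\varepsilon^{\rm off}(Q)+\varepsilon^{\rm on}(Q)\ge\frac{m_J\delta^2}{72\eta}\qquad\text{for every }Q .$$
Give the estimator the same internal randomness in both MDPs. When the data coincide, one of the two errors is at least half of this bound. For one of the MDPs, that happens with probability at least $1/4$. Now apply (8).

**Part (b).** Replace $b$ by $s\in[0,b]$. Let $\Psi(s)$ be the maximum of (5) in $M^{\rm on}$ minus its maximum in $M^{\rm off}$. Then $\Psi(0)=0$. The maximizers are unique, so the envelope theorem gives $\Psi'(s)=m_0(v_0^{\rm on}-v_0^{\rm off})$.

The optimizer for $M^{\rm off}$ is uniform in the lock, so it is also an occupancy measure of $M^{\rm on}$. At $s=b$, apply (3) in $M^{\rm on}$ to this measure and to the minimizer $Q^*$. Pinsker's inequality on pair $J$ gives $\Psi(b)\ge\frac12m_J(\delta/3)^2$.

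By the mean value theorem and $b\le\eta/8$, some $s$ has $\Psi'(s)\ge cm_J\delta^2/\eta$. At this $s$, the two values of $d^*(y_0^+)$ differ by $\gamma\Psi'(s)/(2Z)$. Since $d_0(y_0^+)\ge\gamma/(2Z)\ge1/4$, inequality (8) finishes the proof. ∎

### A.4 The proof of Theorem 2

The proof uses four lemmas. The first expresses the exact update through the quadratic losses (2).

**Lemma 1.** *For $t\in[0,1]$, let $Q_t$ be the normalized minimizer of the LBE with reward $tr$. Let $V_t,\pi_t,d_t$ be its value function, policy and occupancy measure. Then $Q_0=0$, the map $t\mapsto Q_t$ is smooth, and $\dot Q_t$ minimizes $L_{\pi_t}$. Moreover,*
$$\min\mathcal G=\langle d_0,r\rangle+\eta\int_0^12(1-t)\min_Q L_{\pi_t}(Q)\,dt .$$

*Proof.* Consider
$$\widetilde{\mathcal G}(t,Q)=\frac1\eta\Big(\big\langle d_0,e^{\eta(tr+\gamma PV_Q-Q)}\big\rangle-1\Big)+(1-\gamma)\langle\nu_0,V_Q\rangle .$$
Minimizing over constant shifts of $Q$ recovers the LBE with reward $tr$. Thus $Q_t$ is the unique minimizer of $\widetilde{\mathcal G}(t,\cdot)$.

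At $(t,Q_t)$, equation (1) shows that the second derivative in the direction $(s,e)$ equals
$$\eta\|sr+\gamma P\Pi e-e\|_2^2+\alpha\|e-\Pi e\|_2^2,$$
where $\Pi$ and the norms belong to $\pi_t$. For $s=0$ this is positive definite in $e$. For $s=1$ it equals $2\eta L_{\pi_t}(e)$.

The implicit function theorem gives smoothness and identifies $\dot Q_t$ as the minimizing $e$. It also shows that the optimal value has second derivative $2\eta\min L_{\pi_t}$. At $t=0$, the minimizer is $0$, the value is $0$, and its derivative is $\langle d_0,r\rangle$. Taylor's formula completes the proof. ∎

Now fix a policy $\pi$ with full support, and take inner products in $L^2(d^\pi)$. Let $Q[f]=(I-\gamma P\Pi)^{-1}f$ be the Q-function of a reward $f$. Let $A[f]=Q[f]-\Pi Q[f]$ be its advantage function. Define a self-adjoint operator $S$, and set $\bar\kappa$ and $\Gamma$, by
$$\langle Sf,g\rangle=(1-\gamma)\langle A[f],A[g]\rangle,\qquad\bar\kappa=\frac\alpha{\eta(1-\gamma)},\qquad\Gamma=I+\bar\kappa S .$$
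Assumption 2 gives $\bar\kappa\le4\kappa$. With $f^*=\Gamma^{-1}r$ and $\|f\|_\Gamma^2=\langle f,\Gamma f\rangle$, completing the square yields
$$L_\pi(Q[f])-\min L_\pi=\tfrac12\|f-f^*\|_\Gamma^2,\qquad\|f^*\|_\Gamma\le1 .\tag{9}$$

The next lemma uses Burkholder's inequality. For real martingale differences $\xi_n$, deterministic signs $\varsigma_n$ and $2\le p<\infty$, it states that $\|\sum_n\varsigma_n\xi_n\|_p\le(p-1)\|\sum_n\xi_n\|_p$.

**Lemma 2.** *For $2\le p<\infty$, the operator $U=2S-I$ has norm at most $p-1$ on $L^p(d^\pi)$. In addition,*
$$(1-\gamma)\,|\Pi Q[f](x)|\le d^\pi(x)^{-1/p}\|f\|_p .\tag{10}$$

*Proof.* Run $\pi$, stopping after each action with probability $1-\gamma$. The final pair $(x_K,a_K)$ has law $d^\pi$. Consider the Doob martingale of $Y_f=f(x_K,a_K)$ that alternately reveals the next state (or the stop) and the next action.

Revealing $a_n$ moves this martingale from $(1-\gamma)\Pi Q[f](x_n)$ to $(1-\gamma)Q[f](x_n,a_n)$. The action increments therefore sum to
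$$\widetilde Y_f=(1-\gamma)\sum_{n\le K}A[f](x_n,a_n).$$
Orthogonality of martingale increments gives
$$\mathbb E[\widetilde Y_fY_g]=\mathbb E[\widetilde Y_f\widetilde Y_g]=(1-\gamma)\langle A[f],A[g]\rangle .$$
Hence $Uf=\mathbb E[2\widetilde Y_f-Y_f\mid x_K,a_K]$. The variable $2\widetilde Y_f-Y_f$ is obtained from $Y_f$ by reversing the signs of all the other increments. Burkholder's inequality and Jensen's inequality give the first claim.

For (10), note that the stopped trajectory visits $x$ with probability at least $d^\pi(x)$. Given a visit, the mean of $Y_f$ is $(1-\gamma)\Pi Q[f](x)$, by the strong Markov property. Hölder's inequality gives the bound. ∎

**Lemma 3.** *For every integer $k\ge0$, there is an $f_k$ with $\|f_k\|_4\le7^k$ and $\|f^*-f_k\|_\Gamma\le2e^{-k/\sqrt{1+\kappa}}$.*

*Proof.* We have $\Gamma=\psi(U)$ for $\psi(s)=1+\bar\kappa(1+s)/2$, which vanishes at $s_0=-1-2/\bar\kappa$. By Lemma 2, the spectrum of $U$ lies in $[-1,1]$. Let $T_k$ be the Chebyshev polynomial of degree $k$, and put $R_k=T_k/T_k(s_0)$.

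Write $|s_0|=\cosh\vartheta$. Then $\tanh(\vartheta/2)=(1+\bar\kappa)^{-1/2}$, so $\vartheta\ge(1+\kappa)^{-1/2}$. On $[-1,1]$, it follows that
$$|R_k|\le1/\cosh(k\vartheta)\le\min\{1,\,2e^{-k/\sqrt{1+\kappa}}\}.$$
The polynomial $q_k=(1-R_k)/\psi$ has degree less than $k$ and is bounded by $2$ on $[-1,1]$. Its Chebyshev coefficients are therefore at most $4$ in absolute value.

Since $U$ has norm at most $3$ on $L^4$, the recurrence $T_{i+1}(s)=2sT_i(s)-T_{i-1}(s)$ bounds the norm of $T_i(U)$ by $7^i$. So $f_k=q_k(U)r$ satisfies $\|f_k\|_4\le4\sum_{i<k}7^i\le7^k$. Finally, $f^*-f_k=R_k(U)f^*$, and (9) gives the second bound. ∎

**Lemma 4.** *Let $B\ge1$ and $6\eta B\le1$. With suprema taken over $\|Q\|_\infty\le B$,*
$$\sup|L_\pi-L_{\pi_0}|\le CB^2\|d^\pi-d_0\|_1,\qquad\mathbb E\sup|\widehat L-L_{\pi_0}|\le CB^2\sqrt{|\mathcal X|^2|\mathcal A|/N},$$
$$\sup\big(\mathcal G-\langle d_0,r\rangle-\eta L_{\pi_0}\big)\le C\eta^2B^3 .$$
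*Here $\|\cdot\|_1$ and $\langle d_0,r\rangle$ are unweighted.*

*Proof.* Each quadratic loss is an average of terms of size at most $CB^2$. Replacing the averaging weights by $d_0$ costs $CB^2$ times their $\ell_1$ distance from $d_0$. Each term is also $CB$-Lipschitz in $\Pi Q(x)$ and $\gamma P\Pi Q(x,a)$. Changing a row of $\pi$ or $P$ moves the corresponding expectation by at most $B$ times the $\ell_1$ distance between the rows.

For any two joint distributions $\omega,\omega'$, the triangle inequality gives
$$\sum_i\omega(i)\,\|\omega(\cdot|i)-\omega'(\cdot|i)\|_1\le2\|\omega-\omega'\|_1 .$$
Apply this to $d_0$ and $d^\pi$, and use $\gamma(P^{\mathsf T}d_0)(x)\le d_0(x)$, to get the first bound. For the second, apply it to the true and empirical laws of $(x,a,x')$. Their expected $\ell_1$ distance is at most $\sqrt{|\mathcal X|^2|\mathcal A|/N}$.

For the third bound, equation (1) gives, with expectations under $d_0$,
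$$\mathcal G(Q)-\langle d_0,r\rangle=\frac1\eta\log\mathbb E\,e^{\eta(\Delta_Q-\mathbb E\Delta_Q)}+\mathbb E[V_Q-\Pi_0Q].$$
A centered variable $Y$ with $\lambda\|Y\|_\infty\le1$ satisfies $\frac1\lambda\log\mathbb Ee^{\lambda Y}\le\frac\lambda2\mathbb EY^2+\lambda^2\|Y\|_\infty^3$. Apply this to the first term with $\lambda=\eta$, and to the second term, state by state, with $\lambda=\alpha\le\eta$. It remains to use $\mathrm{Var}(\Delta_Q)\le\mathbb E\Delta_Q^2$ and $|\Delta_Q-(r+\gamma P\Pi_0Q-Q)|\le C\eta B^2$. ∎

*Proof of Theorem 2.* We first show that every $L_\pi$ has a bounded near-minimizer. By Jensen's inequality and (1), the operator $\gamma P\Pi$ has norm at most $\gamma^{1-1/p}$ on $L^p(d^\pi)$. Hence $\|Q[f_k]\|_4\le2\cdot7^k/(1-\gamma)$.

Clip $Q[f_k]$ to $[-B,B]$. The change $e$ satisfies $\|e\|_2^2\le\|Q[f_k]\|_4^4/B^2$. The corresponding change of reward has squared $\Gamma$-norm
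$$\|e-\gamma P\Pi e\|_2^2+\frac\alpha\eta\|e-\Pi e\|_2^2\le5\|e\|_2^2 .$$
Take $k=\lceil\frac12\sqrt{1+\kappa}\log(24/\epsilon)\rceil$. For large enough $C_0$, Lemma 3 and (9) give
$$\min_{\|Q\|_\infty\le B}L_\pi-\min L_\pi\le4e^{-2k/\sqrt{1+\kappa}}+\frac{80\cdot7^{4k}}{(1-\gamma)^4B^2}\le\frac\epsilon3 .$$

Proposition 1 gives $\|d_t-d_0\|_1\le\eta$. By the first bound of Lemma 4, for every $t\in[0,1]$,
$$\min_{\|Q\|_\infty\le B}L_{\pi_0}\le\min L_{\pi_t}+\epsilon/3+C\eta B^2 .$$
Average this inequality with density $2(1-t)$ and apply Lemma 1. The other two bounds of Lemma 4 then yield
$$\frac{\mathbb E\,\varepsilon(\widehat Q)}\eta\le\frac\epsilon3+CB^2\sqrt{\frac{|\mathcal X|^2|\mathcal A|}N}+C\eta B^3\le\frac\epsilon3+\frac{2C}B\le\epsilon .\qquad∎$$

### A.5 The proof of Theorem 3

**Part (a).** The states are $x_0,\dots,x_J$, $y_0,\dots,y_{J-1}$ and $o$. The states $x_J$, $y_j$ and $o$ are absorbing. At $x_j$ with $j<J$, action *stop* leads to $y_j$. Action *go* leads to $x_{j+1}$ or $o$ with equal probability. The reward is $0$ at $o$ and $1$ elsewhere. We start at $o$ with probability $3/4$ and at $x_0$ otherwise. The bound on $d_0$ holds because the uniform policy reaches $x_j$ with probability $4^{-j-1}$.

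In the notation of (4), put
$$W=(1-\gamma)(V-V(o)),\qquad F=r-u+u(o).$$
Then $W=F$ at absorbing states. Abbreviate $W_j=W(x_j)$, $F_j=F(x_j)$ and $G_j=F(y_j)$. Equation (4) shows that
$$\frac{\pi^*(\mathrm{stop}|x_j)}{\pi^*(\mathrm{go}|x_j)}=e^{\eta\kappa(G_j-W_{j+1}/2)}.$$
It also shows that $W_j$ is a convex combination of $F_j$, $G_j$ and $W_{j+1}/2$.

Away from $o$, the function $e^{-\eta F}$ is proportional to $d^*/d_0$. This ratio is multiplied by $2\pi^*(a|x_j)$ along each transition between such states. Therefore
$$G_j=\frac{F_{j+1}+\kappa W_{j+1}/2}{1+\kappa},\qquad e^{-\eta F_j}=\frac{e^{-\eta G_j}+e^{-\eta F_{j+1}}}2 .$$

Suppose that $W_{j+1}$ lies between $0$ and $F_{j+1}$, as it does for $j+1=J$. Then the sequence $0,\ W_{j+1}/2,\ G_j,\ F_j,\ F_{j+1}$ is monotone, so $W_j$ lies between $0$ and $F_j$. By backward induction, this holds for all $j$.

Next, $u(x_0)=0$. Both $d^*(o)$ and $d_0(o)$ are at least $3/4$, and they differ by at most $\eta/2$. Thus $|u(o)|\le2/3$ and $F_0\ge1/3$. By the ordering above, all the $F_j$ are positive. Jensen's inequality now gives
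$$F_j\le\frac{G_j+F_{j+1}}2\le\Big(1-\frac\kappa{4+4\kappa}\Big)F_{j+1}.$$
Since $(1-\gamma)\,\mathrm{sp}(Q^*)\ge F_J$, the claim follows.

**Part (b).** Use $M^{\rm off}$ with $\ell=0$, for which $C_\gamma=7$. The bound on $d_0$ follows from $w_j\ge4^{-J}/18$ and $m_j\ge4^{-J}/9$ for all $j\le J$. By (4) and Proposition 2,
$$(1-\gamma)\big(Q^*(y_J^+,a)-Q^*(y_J^-,a)\big)=\frac1\eta\log\frac{1-v_J}{1+v_J}=\frac{2\delta}\eta .$$
Substituting the definition of $\delta$ and using $\rho\le e^{6/\sqrt\kappa}$ gives the claim.

**Part (c).** Put $s=\sigma/2$. Under either hypothesis, $d_t(x)\ge s$ along the path of Lemma 1, since $|d_t(x)-d_0(x)|\le\eta/2$. That lemma also gives $\dot V_t=\Pi Q[f^*]$, with all operators taken at $\pi_t$. We bound this derivative in two ways.

First, let $p=2+1/\bar\kappa$. Since $\Gamma=(1+\bar\kappa/2)I+(\bar\kappa/2)U$, Lemma 2 gives $\|\Gamma f\|_p\ge\frac12\|f\|_p$. Hence $\|f^*\|_p\le2$, and (10) gives $(1-\gamma)|\dot V_t|\le2s^{-4\kappa}$.

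Second, apply (10) to $f_k$ with $p=4$ and to $f^*-f_k$ with $p=2$. For $k=\lfloor\frac1{16}\log(1/s)\rfloor$, Lemma 3 gives
$$(1-\gamma)|\dot V_t|\le7^ks^{-1/4}+2e^{-k/\sqrt{1+\kappa}}s^{-1/2}\le7\,s^{-\frac12+\frac1{16\sqrt{1+\kappa}}}.$$

Together, these bounds give $(1-\gamma)|\dot V_t|\le10\sigma^{-\chi}$. Integrating from $V_0=0$ yields $(1-\gamma)\,\mathrm{sp}(V)\le20\sigma^{-\chi}$.

Finally, (4) shows that $Q^*(x,\cdot)$ has span at most $1+\mathrm{sp}(V)$. The value $V(x)$ lies between its minimum and maximum. Thus $\mathrm{sp}(Q^*)\le3\,\mathrm{sp}(V)+2\le62\sigma^{-\chi}/(1-\gamma)$. ∎
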